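\documentclass[technote]{IEEEtran}

\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}

\begin{document}
\title{On Log-concavity of the Generalized Marcum Q Function with Correlated Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The generalized Marcum Q function of order $n/2$ is the survival function of the norm of a Gaussian vector in $\mathbf{R}^n$ with identity covariance. We prove that, for $n\geq 2$ and any mean, the norm still has a log-concave density if the covariance has condition number at most $2$. As $n\to\infty$ the best such bound tends to an explicit constant $\kappa_0\approx 5.77$. Above $\kappa_0$, centered examples in high dimension do not even have a log-concave survival function. In fixed dimension, for large means and a simple top eigenvalue, the threshold is $2\kappa_0-1$.
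\end{abstract}

\begin{IEEEkeywords}
Beckmann distribution; condition number; increasing failure rate; log-concavity; quadratic form.
\end{IEEEkeywords}

\section{Introduction}
Let $X\sim {\rm N}(\mu,\Sigma)$ be a Gaussian vector in $\mathbf{R}^n$. Denote the eigenvalues of $\Sigma$ by $\lambda_1\geq\cdots\geq\lambda_n>0$, its condition number by $\kappa=\lambda_1/\lambda_n$, and the density of the Euclidean norm $|X|$ by $f(t)$. The survival function
$$\bar F(b)=\Pr(|X|>b)=\int_b^\infty f(t)\,{\rm d}t$$
is the detection probability of an energy detector with signal $\mu$ and noise covariance $\Sigma$. For $\Sigma=I$ it is the generalized Marcum Q function $Q_{n/2}(|\mu|,b)$. In that case Yu \cite{Y1}, answering a question of Sun, Baricz and Zhou \cite{SBZ}, proved that $\bar F$ is log-concave, and that $f$ is log-concave if $n\geq2$. (For $n=1$ and $|\mu|>1$ the density is not.)

We ask how far the assumption $\Sigma=I$ can be relaxed. The first result allows an amount of correlation that depends on neither the dimension nor the mean.

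\begin{theorem}
\label{thm1}
If $n\geq2$ then, for all $\mu$ and all $t>0$,
$$(\log f)''(t)\leq \frac1{\lambda_n}-\frac2{\lambda_1}.$$
In particular, $f$ and $\bar F$ are log-concave if $\kappa\leq2$.
\end{theorem}

The limits of such an extension are governed by the function
\begin{equation}
\label{psi}
\psi(x)=\int_0^\infty \tau^{-1/2}e^{-(x-\tau)^2/2}\,{\rm d}\tau,
\end{equation}
which is $\sqrt\pi e^{-x^2/4}D_{-1/2}(-x)$ in parabolic cylinder notation. Put
$$c=\sup_{x\in\mathbf R}(\log\psi)''(x),\quad \kappa_0=1+\frac1{2c},\quad \kappa_1=1+\frac1c.$$
We have $0<c<\infty$ (Remark~1). Numerically, $c\approx0.1049$, attained near $x=2.76$, so $\kappa_0\approx5.77$ and $\kappa_1\approx10.54$. The proofs do not use these decimal values.

\begin{theorem}
\label{thm2}
Fix $K>1$.
\begin{itemize}
\item[(i)] If $K<\kappa_0$, there is an $n_0$ such that $f$ is log-concave for all $n\geq n_0$, all $\mu$, and all $\Sigma$ with $\kappa\leq K$.
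\item[(ii)] If $K>\kappa_0$, $\mu=0$ and $\Sigma={\rm diag}(K,1,\ldots,1)$, then $\bar F$ fails to be log-concave for all sufficiently large $n$.
\end{itemize}
\end{theorem}

\begin{theorem}
\label{thm3}
Fix $n\geq2$ and $\Sigma$.
\begin{itemize}
\item[(i)] If $\kappa<\kappa_1$, then $f$ is log-concave whenever $|\mu|$ is sufficiently large.
\item[(ii)] If $\kappa>\kappa_1$ and $\lambda_1>\lambda_2$, then $\bar F$ fails to be log-concave whenever $\mu$ is a sufficiently long eigenvector for $\lambda_n$.
\end{itemize}
\end{theorem}

Parts (i) concern the density, whereas parts (ii) rule out the weaker property of a log-concave survival function, that is, an increasing failure rate (IFR). The two properties therefore share the same threshold in each regime. By contrast, their thresholds in the order $\nu$ of $Q_\nu$ differ, being $0.784\ldots$ and $1/2$ \cite{Y1}.

For $n=2$ the law of $|X|$ is the Beckmann distribution \cite{B62}, a fading model that contains the Rice ($\kappa=1$) and Hoyt ($\mu=0$) distributions.

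\begin{corollary}
Every Beckmann density with $\kappa\leq2$ is log-concave. For every $\kappa>\kappa_1$ some Beckmann distribution with condition number $\kappa$ is not IFR.
\end{corollary}

Let us relate this to other work. The distribution function $1-\bar F$ is log-concave for all $\mu$ and $\Sigma$ by Pr\'ekopa's theorem \cite{P73}, which states that marginals of log-concave functions are log-concave. That argument does not reach $f$ or $\bar F$. Shape properties of $|X|^2$ for $\Sigma=I$ are studied in \cite{FR97,Y2}. The closest results we know for unequal variances are those of Gaunt and Ouimet \cite{GO26}. They show that a positively weighted sum of two independent noncentral $\chi^2$ variables has a log-concave density if each has at least two degrees of freedom. They also show that the density of $|X|^2$ is never log-concave when $n=2$, $\mu=0$ and $\kappa>1$. So the square root in Theorem~\ref{thm1} is essential.

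We do not determine the best constant valid in all dimensions $n\geq2$ simultaneously. By Theorems~\ref{thm1} and \ref{thm2} it lies in $[2,\kappa_0]$, and whether it equals $\kappa_0$ is left open.

Section~II contains the proofs. The first step reduces the problem to covariances that are rank-one perturbations of a multiple of $I$. This is a maximum principle version of an idea of Eldan, Koehler and Zeitouni \cite{EKZ}, who used stochastic localization \cite{E13} to reduce Ising models to rank one. The rank-one case is then treated by examining derivatives at a first crossing, as in \cite{Y1,Y2}.

\section{Proof of Main Results}
Throughout, $n\geq2$. For a symmetric matrix $A$ and $h\in\mathbf R^n$ let
$$G(t;A,h)=t^{n-1}\int_{|\theta|=1}e^{th^\top\theta-t^2\theta^\top A\theta/2}\,{\rm d}\theta$$
and $W(t;A,h)=\partial_t^2\log G$. If $\theta$ has density proportional to the integrand, then
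\begin{equation}
\label{var}
W=-\frac{n-1}{t^2}-\mathbf E(\theta^\top A\theta)+{\rm Var}(h^\top\theta-t\theta^\top A\theta).
\end{equation}
Given $K>1$ with $K\geq\kappa$, put $\Delta=(K-1)/\lambda_1$, $A=(\Sigma^{-1}-I/\lambda_1)/\Delta$ and $h=\Sigma^{-1}\mu/\sqrt\Delta$. Then $0\preceq A\preceq I$, and polar coordinates give
\begin{equation}
\label{fW}
\lambda_1(\log f)''(t)=-1+(K-1)W(t\sqrt\Delta;A,h).
\end{equation}
The task is thus to bound $W$ over $0\preceq A\preceq I$.

\begin{lemma}
\label{loc}
For fixed $t>0$, the supremum of $W(t;A,h)$ over $0\preceq A\preceq I$ and $h\in\mathbf R^n$ is unchanged by the restriction ${\rm rank}(I-A)\leq1$.
\end{lemma}
\begin{IEEEproof}
Let $\Psi=e^{-(t+1){\rm tr}A}\sum_i\cosh h_i$ and $\delta>0$. By (\ref{var}), $W\leq(|h|+t)^2$, so $W-\delta\Psi$ attains its maximum at some $(A,h)$. Suppose that ${\rm rank}(I-A)\geq2$ there.

Write $U=\log G$, and let a subscript $w$ denote the derivative in $h$ along $w$. There is a unit vector $w$ in the range of $I-A$ with $\partial_tU_w=0$, since this is one linear condition. For small $\tau>0$ we have $0\preceq A+\tau ww^\top\preceq I$. Along this path $\partial_\tau G=-G_{ww}/2$, that is, $\partial_\tau U=-(U_{ww}+U_w^2)/2$. Two derivatives in $t$ give
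$$\partial_\tau W=-\tfrac12W_{ww}-U_wW_w-(\partial_tU_w)^2.$$
Maximality in $h$ implies $|W_w|=\delta|\Psi_w|\leq\delta\Psi$ and $W_{ww}\leq\delta\Psi_{ww}\leq\delta\Psi$. Also $|U_w|\leq t$. Hence, at $\tau=0$,
$$\partial_\tau(W-\delta\Psi)\geq\left(-\tfrac12-t+t+1\right)\delta\Psi>0,$$
a contradiction. So $W-\delta\Psi$ is everywhere at most the restricted supremum. Let $\delta\downarrow0$.
\end{IEEEproof}

Let $A_0={\rm diag}(0,1,\ldots,1)$. After a rotation, each remaining matrix has the form $A=aI+(1-a)A_0$ with $0\leq a\leq1$. For $a<1$,
\begin{equation}
\label{scale}
W(t;A,h)=-a+(1-a)W\Big(t\sqrt{1-a};A_0,\frac h{\sqrt{1-a}}\Big),
\end{equation}
and bounds extend to $a=1$ by continuity.

We now take $A=A_0$ and set
$$s=\frac{t^2}2,\quad m=\frac{n-1}2,\quad \alpha=\frac{h_1^2}2,\quad \beta=\frac{|h|^2-h_1^2}2.$$
The function $p(s)=(2\pi)^{-n/2}G(t;A_0,h)/t$ has Laplace transform
\begin{equation}
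\label{lap}
\int_0^\infty e^{-\omega s}p(s)\,{\rm d}s=\frac{e^{\alpha/\omega+\beta/(\omega+1)}}{\omega^{1/2}(\omega+1)^m},\quad\omega>0.
\end{equation}
Expanding the spherical integral, with $\theta^\top A_0\theta=1-\theta_1^2$, shows that
\begin{equation}
\label{series}
p(s)=e^{-s}s^{n/2-1}\sum_{j\geq0}a_js^j,\quad a_0>0,\ a_j\geq0,
\end{equation}
where the sum is entire in $(s,\alpha,\beta)$.

For quantities built from $p$, a prime denotes $\partial_s$ and a dot denotes $\partial_t=t\partial_s$. Define
$$y=p'/p,\quad v=ty,\quad D=t^2y',\quad \epsilon=1/t,\quad \zeta=v-\epsilon.$$
Then $W=D+\epsilon\zeta$. Writing $x_\pm=\max(\pm x,0)$, we shall bound the larger, continuously differentiable function
\begin{equation}
\label{H}
H=W+\frac{\zeta_-^2}2=
\begin{cases}
D+\epsilon\zeta,&\zeta\geq0,\\
D+(v^2-\epsilon^2)/2,&\zeta\leq0.
\end{cases}
\end{equation}
By (\ref{lap}), the functions $R=\partial_\alpha\log p$ and $T=\partial_\beta\log p$ are
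$$R=\int_0^s\frac{p(x)}{p(s)}\,{\rm d}x,\qquad T=\int_0^se^{x-s}\frac{p(x)}{p(s)}\,{\rm d}x.$$
Thus $R'=1-yR$, $T'=1-(1+y)T$, and
\begin{equation}
\label{RT}
R''+yR'=-y'R,\qquad T''+yT'=-y'T-T'.
\end{equation}

\begin{lemma}
\label{flow}
Fix $n,t,\beta$. If $0\leq\alpha_1\leq\alpha_2$ then
$$H(\alpha_2)\leq\max\{H(\alpha_1),\ v_-(\alpha_1)^2/2\}.$$
\end{lemma}
\begin{IEEEproof}
Up to a constant factor, $\int_0^sp$ is the integral of a log-concave function over the ball of radius $t$. By Pr\'ekopa's theorem it is log-concave in $t$. Its logarithmic derivative $t/R$ is therefore nonincreasing, which means $R'\geq\epsilon^2R$. In particular $\partial_\alpha v=tR'>0$, so $v_-$ is nonincreasing in $\alpha$.

It suffices to show that $\partial_\alpha H<0$ whenever $H>v_-^2/2$. By (\ref{RT}), $\partial_\alpha D=-DR-tvR'$. If $\zeta\geq0$ then
$$\partial_\alpha H=-DR-t\zeta R'\leq-RH<0.$$
If $\zeta\leq0$ then $\partial_\alpha H=-DR$. Here $v^2\leq\epsilon^2+v_-^2$, so (\ref{H}) gives $D\geq H-v_-^2/2>0$.
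\end{IEEEproof}

The next two lemmas concern $\alpha=0$. Differentiate (\ref{lap}) in $\omega$, multiply by $-(\omega+1)$ and invert the transform. This gives
\begin{equation}
\label{id0}
s(1+y)=m-\tfrac12+\tfrac12R+\beta T.
\end{equation}
With $z=R/t$, the derivative of (\ref{id0}) reads
\begin{equation}
\label{id1}
2\beta T'=1+D+2\epsilon v+vz.
\end{equation}

\begin{lemma}
\label{slope}
Let $\alpha=0$. Then (i) $v>0$ if $s\leq m+\beta-1$, and (ii) $v\geq-3/4$ for all $s>0$.
\end{lemma}
\begin{IEEEproof}
(i) We may assume $m+\beta>1$. Then $y>0$ near $s=0$. Indeed, $sy\to n/2-1$, and for $n=2$ we get $y\to\beta-1/2$ from (\ref{id0}) and $R\sim T\sim s$. At the first zero of $y$ we have $D\leq0$ and $T=1-T'$. Then (\ref{id1}) gives $\beta T\geq\beta-1/2$, and (\ref{id0}) gives $s>m+\beta-1$.

(ii) The claim is that $e^{3t/4}p$ is nondecreasing in $t$. Expanding $e^{\beta/(\omega+1)}$ in (\ref{lap}) writes $p$ as a nonnegative combination of the functions with $\beta=0$ in dimensions $n,n+2,\ldots$. So let $\beta=0$ and $u=-v$. By $R'=1-yR$ and (\ref{id1}),
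$$\dot z=1+uz-\epsilon z,\qquad\dot u=1-uz-\epsilon u.$$
Put $x=(1-3z/4)_+$ and $\phi(z)=\frac34(1-x^2)$, so that $\phi_z=9x/8$. We show that $u<\phi(z)$, which suffices.

This holds for small $t$: if $n\geq3$ then $u<0$, and if $n=2$ then $u\sim z\sim t/2$ while $\phi\sim9z/8$. At a first point with $u=\phi(z)$ we would have
$$\partial_t(\phi-u)=\left[\phi_z(1+z\phi)-(1-z\phi)\right]+\epsilon(\phi-z\phi_z).$$
The last term is positive, because $\phi(0)=0$ and $\phi$ is concave, strictly so near $0$. For $z\geq4/3$ the bracket is $3z/4-1\geq0$. For $z<4/3$ it equals $x(10-17x-x^2+9x^3)/8$, and
$$10-17x-x^2+9x^3\geq10-18x+9x^3\geq10-4\sqrt6>0.$$
So $\phi-u$ has a positive derivative at its first zero, which is impossible.
\end{IEEEproof}

\begin{lemma}
\label{cross}
Let $\alpha=0$. Then $H\leq0$ if $s\leq m+\beta-1$, and $H\leq1$ for all $s>0$.
\end{lemma}
\begin{IEEEproof}
We first compute $\dot H$. Applying $\partial_s^2+y\partial_s$ to (\ref{id0}) and using (\ref{RT}) gives
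\begin{equation}
\label{id2}
s(y''+yy')+2y'+y^2+y=-\tfrac12y'R-\beta(y'T+T').
\end{equation}
If $\zeta\leq0$ then $H=s(2y'+y^2)-1/(4s)$, and (\ref{RT}) and (\ref{id2}) yield
\begin{align}
\label{Hb}
\partial_\beta H&=-DT-t^2T',\\
\label{Ht1}
\dot H&=-2\epsilon H-2v-Dz+2\epsilon\beta\,\partial_\beta H.
\end{align}
If $\zeta\geq0$ then $H=2sy'+y-1/(2s)$, and (\ref{id2}) yields
$$\dot H=-(M+v)D-2v(1+\epsilon v)-2t\beta T'+2\epsilon^3,$$
where $M=\epsilon(1+R+2\beta T)>0$. By (\ref{id0}), $M=t+v-(n-3)\epsilon$. Substituting $D=H-\epsilon\zeta$ we obtain
\begin{equation}
\label{Ht2}
\dot H=-(M+v)H-(n-1)\epsilon^2\zeta-v-\epsilon-2t\beta T'.
\end{equation}

These formulas show that
\begin{equation}
\label{down}
v\geq0\ \text{ and }\ H>0\quad\Longrightarrow\quad\dot H<0.
\end{equation}
Indeed, if $0\leq v\leq\epsilon$ then $D\geq H>0$. Hence $\beta T'>0$ by (\ref{id1}), $\beta\,\partial_\beta H<0$ by (\ref{Hb}), and (\ref{Ht1}) is negative. If $v\geq\epsilon$ then $D+2\epsilon v>H>0$, so again $\beta T'>0$, and (\ref{Ht2}) is negative.

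By (\ref{series}), $W=-(n-1)\epsilon^2+O(1)$ and $\zeta=(n-3)\epsilon+O(t)$ as $t\downarrow0$. Thus $H\to-\infty$, uniformly for bounded $\beta$. The first claim now follows from (\ref{down}) and Lemma~\ref{slope}(i).

Suppose $H>1$ at some $(t_1,\beta_1)$. Choose $B\geq\beta_1$ with $t_1^2/2\leq m+B-1$. Let $t<t_1$ be the first point at which $\max_{0\leq\beta\leq B}H=1$, and let $\beta$ attain this maximum. There $\dot H\geq0$, so $u=-v>0$ by (\ref{down}). Lemma~\ref{slope} gives $\beta<B$ and $u\leq3/4$. Hence $\beta\,\partial_\beta H=0$.

By (\ref{H}), $D=1+\delta>0$ with $\delta=(\epsilon^2-u^2)/2$. Now (\ref{Hb}) gives $\beta T'\leq0$, and (\ref{id1}) gives $uz\geq D+1-2\epsilon u$. Inserting this in (\ref{Ht1}),
\begin{align*}
u\dot H&\leq2u^2+2\epsilon u(D-1)-D(D+1)\\
&=2u^2-2-3\delta+\epsilon^2u^2-(\delta-\epsilon u)^2\\
&\leq\tfrac72u^2-2-\left(\tfrac32-u^2\right)\epsilon^2<0,
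\end{align*}
because $\frac72u^2\leq\frac{63}{32}$. This contradicts $\dot H\geq0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm1}]
Lemmas~\ref{flow}--\ref{cross} give $W(t;A_0,h)\leq\max\{1,9/32\}=1$. By Lemma~\ref{loc} and (\ref{scale}), $W\leq1$ for all $0\preceq A\preceq I$. Apply (\ref{fW}) and let $K\downarrow\kappa$. Log-concavity passes from $f$ to $\bar F$ by Pr\'ekopa's theorem.
\end{IEEEproof}

To obtain the sharp constants we study limits of $p$. For $\gamma\geq0$ let $k_\gamma(\tau)=\tau^{-1/2}\cosh(2\sqrt{\gamma\tau})$ if $\tau>0$, and $k_\gamma(\tau)=0$ otherwise. Put
$$\psi_\gamma(x)=\int_0^\infty k_\gamma(\tau)e^{-(x-\tau)^2/2}\,{\rm d}\tau,$$
so that $\psi_0$ is the function (\ref{psi}).

\begin{lemma}
\label{cosh}
We have $(\log\psi_\gamma)''(x)\leq c$ for all $\gamma\geq0$ and $x\in\mathbf R$.
\end{lemma}
\begin{IEEEproof}
We use a classical sign change comparison; see \cite{W85}. Let $\pi_{\gamma,x}$ be the probability density proportional to the integrand. Its mean is $x+(\log\psi_\gamma)'(x)$ and its variance is $1+(\log\psi_\gamma)''(x)$. As $x_0$ ranges over $\mathbf R$, the mean of $\pi_{0,x_0}$ ranges over $(0,\infty)$. Choose $x_0$ to match the mean of $\pi_{\gamma,x}$.

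The ratio $\pi_{\gamma,x}/\pi_{0,x_0}$ is log-concave, since $\tanh(r)/r$ decreases for $r>0$. Unless the two densities coincide, equality of masses and means forces $\pi_{\gamma,x}-\pi_{0,x_0}$ to have the sign pattern $-,+,-$, with changes at some $\tau_1<\tau_2$. Integrating against $(\tau-\tau_1)(\tau-\tau_2)$ shows that $\pi_{\gamma,x}$ has the smaller variance.
\end{IEEEproof}

The next lemma turns weak convergence into convergence of derivatives. Indices of sequences are suppressed from here on.

\begin{lemma}
\label{montel}
Take a sequence of values $(n,\alpha,\beta,t)$ with $t\to\infty$, and let $q(\xi)$ be a positive multiple of $p(s+t\xi)$. Suppose $\int_Jq\to\int_Jq_\infty$ for every bounded interval $J$, where $q_\infty$ is positive and smooth. Then $v\to(\log q_\infty)'(0)$ and $D\to(\log q_\infty)''(0)$.
\end{lemma}
\begin{IEEEproof}
By (\ref{series}), $p$ is analytic for ${\rm Re}\,\omega>0$, and there
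$$|p(\omega)|\leq e^{|\omega|-{\rm Re}\,\omega}p(|\omega|).$$
Put $\omega=s+t(\xi+i\eta)$ and $|\omega|=s+t\xi^*$. Uniformly for bounded real $\xi,\eta$ we have $|\omega|-{\rm Re}\,\omega\to\eta^2$, $\xi^*\to\xi$ and $\partial\xi^*/\partial\xi\to1$. So the analytic functions $q$ are eventually bounded in $L^1$ on each compact subset of the plane. By the mean value property and Montel's theorem they form a normal family. Every subsequential limit equals $q_\infty$ on $\mathbf R$, so all derivatives at $0$ converge.
\end{IEEEproof}

\begin{proposition}
\label{limit}
Along any sequence of values $(n,t,h)$,
$$\limsup W(t;A_0,h)\leq
\begin{cases}
2c&\text{if }n\to\infty,\\
c&\text{if $n$ is fixed and }t\to\infty.
\end{cases}$$
\end{proposition}
\begin{IEEEproof}
If $s\leq m+\beta-1$ then $W\leq0$ by Lemmas~\ref{flow}--\ref{cross}. So we may assume $s>m+\beta-1$, and then $t\to\infty$ in both cases. Put $d=(s-m-\beta)/t$ and $\gamma=\alpha t$. Pass to a subsequence on which $d\to d_\infty\in[0,\infty]$, $\gamma\to\gamma_\infty\in[0,\infty]$ and $(m+2\beta)/t^2\to\sigma^2\in[0,1]$.

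Let $2S$ be noncentral $\chi^2$ with $n-1$ degrees of freedom and noncentrality $2\beta$, and let $Y=(S-m-\beta)/t$. By (\ref{lap}),
$$p(s+t\xi)\propto\mathbf E\,k_\gamma(\xi+d-Y).$$
For each real $x$,
$$\log\mathbf Ee^{xY}=-m\Big[\log\Big(1-\frac xt\Big)+\frac xt\Big]+\frac{\beta x^2}{t(t-x)}\to\frac{\sigma^2x^2}2.$$
So $Y$ converges in law to ${\rm N}(0,\sigma^2)$, with bounded exponential moments.

Suppose $d_\infty=\infty$. The event $|Y|>\sqrt d$ has probability $O(1/d)$, and the integral of $k_0$ over any translate of $J$ is at most $2\sqrt{|J|}$. Hence
$$\sqrt d\int_J\mathbf E\,k_0(\xi+d-Y)\,{\rm d}\xi\to|J|.$$
Lemma~\ref{montel} shows that $v$, $D$ and $H$ tend to $0$ when $\alpha$ is replaced by $0$. By Lemma~\ref{flow}, $\limsup W\leq0$.

Suppose $d_\infty<\infty$. Then $m+\beta\sim t^2/2$, so $\sigma^2=1-\lim m/t^2\geq1/2$, and $\sigma^2=1$ if $n$ is fixed. It remains to prove $\limsup W\leq c/\sigma^2$.

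If $\gamma_\infty<\infty$, Lemma~\ref{montel} applies with
$$q_\infty(\xi)=\psi_{\sigma\gamma_\infty}\big((\xi+d_\infty)/\sigma\big),$$
because $\int_Jk_\gamma(\xi+x)\,{\rm d}\xi$ is continuous in $(\gamma,x)$ and is $O(e^{|x|})$ for bounded $\gamma$. By Lemma~\ref{cosh}, $W=D+\epsilon\zeta$ has a limit not exceeding $c/\sigma^2$.

If $\gamma_\infty=\infty$, fix $\gamma_1$ with $\psi_{\sigma\gamma_1}'(d_\infty/\sigma)>0$. This is possible because the mean of $\pi_{\gamma,x}$ tends to infinity with $\gamma$. At $\alpha_1=\gamma_1/t$ the previous case shows that eventually $\zeta>0$ and $H=W\leq c/\sigma^2+o(1)$. Lemma~\ref{flow} carries this bound to $\alpha\geq\alpha_1$.
\end{IEEEproof}

Both counterexamples come from the following lemma.

\begin{lemma}
\label{example}
Take a sequence of Gaussian vectors $X=(X_1,\tilde X)$, where $X_1\sim{\rm N}(0,1)$ is independent of $\tilde X$ and ${\rm Cov}(\tilde X)\prec I$. Let $V$ have density proportional to $e^{|x|^2/2}$ times that of $\tilde X$. Suppose $|V|-\rho$ converges in law to ${\rm N}(0,\sigma^2)$, where $\sigma>0$ and $\rho\to\infty$. If every $\bar F$ in the sequence is log-concave, then $c\leq\sigma^2$.
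\end{lemma}
\begin{IEEEproof}
Let $g(x)=e^x\Pr(X_1^2>2x)$. Then $g(x)=e^x$ for $x\leq0$ and $g(x)\sim(\pi x)^{-1/2}$ as $x\to\infty$. In particular $|x|^{1/2}g(x)$ is bounded. Conditioning on $\tilde X$ gives
$$\bar F(b)\propto e^{-b^2/2}\,\mathbf E\,g\big((b^2-|V|^2)/2\big).$$
With $Y=|V|-\rho$, this says that $\bar F(\rho+\xi)\propto e^{-\rho\xi-\xi^2/2}q(\xi)$, where
$$q(\xi)=\mathbf E\Big[\sqrt{\pi\rho}\ g\Big((\xi-Y)\Big(\rho+\frac{\xi+Y}2\Big)\Big)\Big].$$

By Skorokhod's representation we may assume that $Y\to Y_\infty$ almost surely. The quantity in brackets then tends to $k_0(\xi-Y_\infty)$ for $\xi\neq Y_\infty$. Since $Y\geq-\rho$, it is eventually at most a constant times $|\xi-Y|^{-1/2}$ for $\xi$ in a bounded interval $J$. It is therefore bounded in $L^{3/2}$, and so uniformly integrable, on the product of $J$ and the probability space.

Thus $q$ converges in $L^1(J)$ to a positive multiple of $\psi(\xi/\sigma)$, and a subsequence converges almost everywhere. Each $e^{-\xi^2/2}q(\xi)$ is log-concave for $\xi>-\rho$. Hence so is the continuous function $e^{-\xi^2/2}\psi(\xi/\sigma)$ on $\mathbf R$, which means $(\log\psi)''\leq\sigma^2$.
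\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm2}]
(i) Here $2c<1/(K-1)$. By Proposition~\ref{limit}, Lemma~\ref{loc} and (\ref{scale}), once $n$ is large we have $W\leq1/(K-1)$ for all $t$, $h$ and $0\preceq A\preceq I$. Apply (\ref{fW}).

(ii) Rescale so that $\Sigma={\rm diag}(1,1/K,\ldots,1/K)$. In Lemma~\ref{example} we then have $V\sim{\rm N}(0,I_{n-1}/(K-1))$. By the central limit theorem its convergence hypothesis holds with
$$\rho^2=\frac{n-1}{K-1},\qquad\sigma^2=\frac1{2(K-1)}.$$
Log-concavity of $\bar F$ for infinitely many $n$ would give $c\leq\sigma^2$, that is, $K\leq\kappa_0$.
\end{IEEEproof}

{\bf Remark 1.} The last argument with $K=2$, combined with Theorem~\ref{thm1}, gives $c\leq1/2$. Also $c>0$, because $\psi(x)\sim\sqrt{2\pi/x}$ as $x\to\infty$, whereas a log-concave function tending to zero decays at least exponentially.

\begin{IEEEproof}[Proof of Theorem~\ref{thm3}]
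(i) Use (\ref{fW}) with $\kappa<K<\kappa_1$, so that $c<1/(K-1)$. The matrix $A$ is fixed, and it suffices to show that $\limsup W(t;A,h)\leq c$ along any sequence with $|h|\to\infty$. Put $x=t|h|$. After passing to a subsequence there are three cases.

First let $t\to\infty$. By Lemma~\ref{loc} it is enough to bound (\ref{scale}). This is at most $1-2a\leq0$ if $a\geq1/2$, and Proposition~\ref{limit} applies if $a<1/2$.

Next let $t$ be bounded and $x\to\infty$. In (\ref{var}), $\theta$ concentrates at $h/|h|$, so ${\rm Var}(\theta^\top A\theta)\to0$. The variable $x-th^\top\theta$ has density proportional to
$$\tau^{m-1}\big(1-\tau/(2x)\big)^{m-1}e^{-\tau}\ell(\tau),\quad 0<\tau<2x.$$
Here $\ell$ is an average of $e^{-t^2\theta^\top A\theta/2}$. It is bounded above and away from zero, and is asymptotically constant on bounded intervals. So the variance tends to $m$, that of a gamma law, and $\limsup t^2W\leq-(n-1)+m<0$.

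Finally let $x\to x_\infty<\infty$, so that $t\to0$. Let $r=I_{n/2}/I_{n/2-1}$, a ratio of modified Bessel functions. When $A=0$, the variable $h^\top\theta/|h|$ has mean $r(x)$ and variance $r'(x)$. By (\ref{var}), $t^2W\to L(x_\infty)$, where
$$L(x)=x^2r'(x)-(n-1).$$
Theorem~\ref{thm1} with $\Sigma=I$ gives $L\leq0$. To see that $L<0$ we argue as in \cite{Y1}. At a zero of $L$ we would also have $L'=0$. The equation $r'=1-(n-1)r/x-r^2$ and its derivative then give $xr=3-n$ and $x^2=5-n$. This forces $n=2$, $x^2=3$ and $xI_1(x)=I_0(x)$. But at $x^2=3$,
$$xI_1(x)-I_0(x)=\sum_{j\geq0}\frac{2j-1}{j!^2}\Big(\frac34\Big)^j>-1+\frac34+\frac{27}{64}>0.$$
So $W$ is eventually negative in this case as well.

(ii) Rotate and rescale so that $\Sigma$ is diagonal, $\lambda_1=1$, and $\mu$ points along the last axis. In Lemma~\ref{example} the coordinates of $V$ are independent, with variances $\lambda_i/(1-\lambda_i)$, $2\leq i\leq n$. All are centered except the last, whose mean is $\rho=|\mu|/(1-\lambda_n)$. As $|\mu|\to\infty$, $|V|-\rho$ converges in law to ${\rm N}(0,1/(\kappa-1))$. Log-concavity of $\bar F$ for arbitrarily large $|\mu|$ would therefore give $\kappa\leq\kappa_1$.
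\end{IEEEproof}

{\bf Remark 2.} In both examples log-concavity fails far in the upper tail, near $b=\rho$. This is the radius at which the top eigenvector starts to account for large values of $|X|$. The factor $2$ between $\kappa_1-1$ and $\kappa_0-1$ arises because a $\chi$ variable has limiting variance $1$ when its noncentrality grows, but $1/2$ when its dimension grows.

\end{document}
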